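# A Safe Substitute for Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolmogorov complexity ($K$) is often used inside other definitions, which minimize and maximize over strings that the source of the data never produced. A safe approximation of $K$ promises nothing about such strings. We show that one computable function $\kappa$, essentially program length plus the iterated logarithm of running time, can nevertheless replace $K$ in all these definitions at once. For any number of alternating optimizations, errors beyond a logarithmic margin have an exponential tail, and the rate we obtain is optimal. It follows that $\kappa$ and $K$ obey exactly the same first-order laws at logarithmic precision. Accuracy does not explain this: a time-bounded approximation that is at least as accurate as $\kappa$ fails.

Many uses of Kolmogorov complexity take the form of a formula in $K$. Information distance combines three complexities. Common information searches for a string that is simple given each of two others. Sophistication searches through all models of the data. The usual way to evaluate such a formula is to replace $K$ by something computable.

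Bloem, Mota, de Rooij, Antunes and Adriaans [1] drew attention to the lack of error bounds for this replacement. They constructed computable approximations of $K$ that are *safe*: under an assumption on the source, large errors are exponentially unlikely. They also treated the information distance, for which their approximation is safe on independent strings and can fail on dependent ones.

A formula that optimizes raises a further difficulty. Every computable code is badly wrong about some strings, and a maximum over all strings is free to select precisely those. We therefore ask: **is there one computable function that can be safely substituted for $K$ in every formula?** We show that there is, using two concepts:

- A *derived function* is a quantity computed from the data and a table of code lengths, and Lipschitz in that table. This includes every nesting of minima and maxima over linear combinations of complexities.
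- The *clocked class* consists of copies of the universal machine with time limits $t_0,t_1,\ldots$, each at least exponential in the last. Each step up this scale costs one bit.

Our main result is that the code length $\kappa$ of the clocked class is a safe substitute in every derived function, up to a logarithmic margin (Th. 3). We also bound the error on individual strings (Th. 4).

The closest earlier results concern particular shapes of formula. Bauwens, Gács, Romashchenko and Shen [2] transfer all linear inequalities to space-bounded complexity, with different space bounds on the two sides. Musatov [3] transfers Muchnik's theorem on conditional codes. Muchnik and Romashchenko [4] compare $K$ with its relativizations for existential formulas. The game method [5] handles general statements about $K$, but applied directly to a formula about $x$, it gives a strategy that depends on $x$ and costs $K(x)$ bits to describe. Our main technical step is a single strategy that serves almost all $x$ simultaneously.

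## 1 Turing Machines and Clocks

**Machines.** Let $U$ be a universal prefix machine that simulates any other with constant overhead in program length and polynomial overhead in time. We write $K(y)$ for the length of a shortest program for $y$, and $m(y)=\sum_{p:U(p)=y}2^{-|p|}$. Logarithms are binary. The data is always called $x$ and its length $n$, and we consider only $n\ge2$. The constants $c,c',\ldots$ may depend on the machines, formula and adversary under discussion.

Besides the coding theorem, we use two standard facts [6]. First, $K(y\mid z)=K(y,z)-K(z)$ up to a term logarithmic in the lengths. Second, a *finite semimeasure* $\nu$, meaning a finite table of nonnegative rationals with sum at most 1, has a Shannon–Fano code. This is a prefix code with lengths at most $1-\log\nu(y)$, decodable in time polynomial in the size of the table.

**Safety.** In [1], $G'$ is *safe* for $G$ against a distribution $p$, the adversary, if $p(G'(x)-G(x)\ge k)\le cb^{-k}$ for some $b>1$ and $c$, and all $k$. Formulas in $K$ can err in both directions, and are usually studied at logarithmic precision. We adapt the definition accordingly.

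**Definition 1** *$G'$ is* log-safe *for $G$ against $p$ if, for some $b>1$ and $c>0$, and all $k\geq0$,*
$$p\big(|G'(x)-G(x)|\ge k+c\log n\big)\le cb^{-k}.$$

An error of $2k$ implies either the event above or $n\ge2^{k/c}$. So if the length of the data has a polynomially decaying tail, log-safety implies safety in the original sense.

**Clocks.** Fix an increasing time-constructible function $f$ with $f(s)\ge2^s$. Let $t_0=1$ and $t_{i+1}=f(t_i)$, so that $t_i\ge2^i$. We call an algorithm *elementary* if its running time is bounded by a fixed iterate of $f$, applied to the input length. The main case is $f(s)=2^s$, where the word has its usual meaning.

Elementary algorithms are closed under composition and under exhaustive search through strings of elementary length. On inputs of length at most $t_i$, such an algorithm halts within $t_{i+c}$ steps, even when simulated by $U$.

**Definition 2** *The $i$-th model of the* clocked class *$C$ runs $U$ for $t_i$ steps, and outputs the empty string if $U$ has not halted. Let $m_i$ be its output distribution on random input bits. With the index $i\ge 0$ coded in unary, we set*
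$$m^C(y)=\sum_{i\ge0}2^{-i-1}m_i(y),\qquad K^C(y)=\min\{i+1+|p|:\text{model $i$ outputs $y$ on $p$}\},$$
$$\kappa(y)=\Big\lceil-\log\sum_{i\le K^C(y)}2^{-i-1}m_i(y)\Big\rceil .$$

The table of $m_i$ can be computed in $t_{i+c}$ steps, and $K^C(y)\le2|y|+c_0$ for an integer constant $c_0$. Hence $K^C$ and $\kappa$ are computable. The truncated sum is at least $2^{-K^C(y)}$, so
$$-\log m^C\ \le\ \kappa\ \le\ K^C. \tag{1}$$
The omitted terms add up to at most $2^{-K^C(y)-1}$. Thus $\kappa$ is within two bits of $-\log m^C$, the code length that [1] associates with a model class.

Our positive results use only (1) and computability, so they hold for $K^C$ as well. For $f(s)=2^s$, the function $K^C$ is, up to a constant, Levin's complexity [7] with the penalty $\log(\text{time})$ replaced by $\log^*(\text{time})$.

**Definition 3** *An adversary $p$ is* admissible *if $p(x)\le n^c\,m^C(x)$ for some $c$ and all $x$.*

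**Lemma 1** *If $p\le cP$ for a rational-valued semimeasure $P$ computed by an elementary algorithm, then $p$ is admissible.*

*Proof.* Describe $x$ by $n$, followed by its Shannon–Fano codeword for the restriction of $P$ to length $n$. Decoding takes at most $t_{\lceil\log n\rceil+c'}$ steps. Hence $K^C(x)\le-\log P(x)+c''\log n$, and (1) applies. □

This covers every sampler whose running time is elementary in the length of its output. Any given computable distribution is covered if $f$ grows fast enough.

## 2 Derived Functions

We treat a formula in $K$ as a function of the table of complexities that it consults.

**Definition 4** *A* derived function *$F$ has integer constants $d,L\ge1$ and a finite nonempty set of strings $D_n$ for each $n$. With $N=n^d$, it assigns to each $x$ of length $n$ a function $F_x:\{0,\ldots,N\}^{D_n}\to\mathbb Z$ such that*
$$|F_x(g)-F_x(h)|\le L\max_{y\in D_n}|g(y)-h(y)|.$$
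*The maps $1^n\mapsto D_n$ and $(x,g)\mapsto F_x(g)$ must be elementary. For a code-length function $g$ defined on all strings, $F_x(g)$ means $F_x$ applied to the restriction of $\min(g,N)$ to $D_n$.*

If the strings in $D_n$ have polynomial length, we take $d$ large enough that the cap $N$ affects neither $K$ nor $\kappa$.

**Example 1** Start from the terms $g(y_1,\ldots,y_j)$, the lengths $|y_i|$ and $n$. Close under integer linear combinations, minima and maxima, including minima and maxima over all strings of length at most a polynomial in $n$. Read the free variables from $x$. Every expression obtained in this way is a derived function.

For instance, let $x$ encode $(y,z)$ and write $g(w\mid y)=g(w,y)-g(y)$. We obtain the information distance and a penalized form of common information [8]:
$$g(y,z)-\min[g(y),g(z)],\qquad \max_w\big[g(w)-2g(w\mid y)-2g(w\mid z)\big].$$

**Example 2** The strings consulted may also be long. The finite-set version of coarse sophistication [9],
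$$\min_{x\in S\subseteq\{0,1\}^n}\big[2g(S)+\lceil\log|S|\rceil\big]-g(x),$$
is a derived function. The cap is harmless here, because $S=\{x\}$ already gives a value at most linear in $n$.

## 3 Layers and Targets

We will compare $K$ and $\kappa$ through a structure that they share. Each can be split into layers of geometrically decreasing weight. Anything computed from the first $i$ layers is then available at a price of about $i$ bits.

For $\kappa$, the layers are $\mu_i=m_i$.

For $K$, we cut the enumeration of programs according to the halting probability $\Omega=\sum_ym(y)$, a device familiar from algorithmic statistics [10]. Let $u_s(y)$ be the weight of the programs that output $y$ within $s$ steps, with $u_0=0$. Let $\omega_i$ be the largest multiple of $2^{-i}$ strictly below $\Omega$. Let $s_i$ be the first time at which the total mass of $u_s$ reaches $\omega_i$, so that $s_0=0$. The layers of $K$ are
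$$\mu_i=2^i(u_{s_{i+1}}-u_{s_i}).$$
At most $2^{-i}$ of the mass of $m$ appears after time $s_i$. Hence $\mu_i$ has mass at most 1, and $\sum_i2^{-i}\mu_i=m$.

For both $g=K$ and $g=\kappa$, the layers are therefore finite semimeasures satisfying
$$2^{-g(y)}\le\sum_{i\ge0}2^{-i}\mu_i(y). \tag{2}$$

**Lemma 2** *Fix an elementary algorithm which, given $1^z$ and the tables $m_r,\mu_0,\ldots,\mu_i$, outputs a finite semimeasure $\nu$. There is a $c$ such that, for all $z\ge2$, all $r,i\le z$ and all $y$,*
$$\begin{aligned}
K(y)&\le i-\log\nu(y)+c\log z &&\text{if the $\mu_j$ are the layers of $K$,}\\
\kappa(y)&\le i+r-\log\nu(y)+c\log z &&\text{if the $\mu_j$ are the layers of $\kappa$.}
\end{aligned}$$

*Proof.* For $K$, a program gives $z$, $r$ and $i$ in self-delimiting form, followed by the $i+1$ bits of $\omega_{i+1}$. These determine $s_0,\ldots,s_{i+1}$, hence the input of the algorithm, hence $\nu$. The program ends with the Shannon–Fano codeword of $y$.

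For $\kappa$, we use the same program without the bits of $\omega_{i+1}$. Let $q=\max(i,r,\lceil\log z\rceil)$. The input of the algorithm is produced within $t_{q+c'}$ steps, so $U$ finishes within $t_{q+c''}$ steps. The index of this clock costs $q+c''+1$ bits. Now use $\kappa\le K^C$. □

For any oracle $A$, the same construction gives layers for $K^A$. They satisfy (2) and the first bound of Lemma 2, with a constant independent of $A$.

Next, we show that a player who sees the layers one at a time can steer towards values chosen in advance. We need a form of the dimension-free Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [11]. A dagger indicates that the proof is in the appendix.

**Lemma 3** † *Let $(S_b)$ be a finite family of finite subsets of the unit ball of a Euclidean space, such that any $T$ or fewer have a common point. Then some point $v$ in the convex hull of their union is within $T^{-1/2}$ of $\operatorname{conv}S_b$ for every $b$.*

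*If the dimension is $\delta$, and the points and inner product are given by rationals of at most $\beta$ bits, an elementary algorithm finds such a $v$ with rational coordinates of at most $\beta\operatorname{poly}(\delta)$ bits.*

Consider the following game. There are finite nonempty sets of *challenges* and *answers*, and a relation "$a$ covers $b$" between them. Any $T$ or fewer challenges are covered by a single answer. In each of $R$ rounds a challenge is revealed. The player keeps $J$ sequences, and must extend each with an answer that covers the challenge.

There is also a finite set $X$ with positive rational weights $P(x)$, of sum at most 1. Each $x\in X$ assigns an integer label $\Phi_x(\mathbf a)$ to every sequence $\mathbf a$ of $R$ answers, using at most $M$ different labels.

**Lemma 4** *There are targets $\tau(x)$ and a strategy such that, whatever the challenges, the final sequences $\mathbf a^1,\ldots,\mathbf a^J$ satisfy*
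$$P\big(x:\Phi_x(\mathbf a^j)\ne\tau(x)\text{ for all }j\big)\le\Big(e^{-J/(4M)}+\frac{JR}{2\sqrt T}\Big)^2 .$$
*The targets do not depend on the challenges. Each answer is computed by an elementary algorithm from the tables defining the game and the challenges revealed so far.*

*Proof.* A *profile* $v$ assigns to each $x$ a probability vector $v(x,\cdot)$ on the labels of $x$. Under the inner product
$$\langle v,w\rangle=\sum_xP(x)\sum_sv(x,s)w(x,s),$$
the profiles form a convex subset of the unit ball.

We assign a profile $v_\pi$ to every sequence $\pi$ of at most $R$ answers, by backward induction. If $\pi$ has length $R$, then $v_\pi(x,\cdot)$ is the point mass at $\Phi_x(\pi)$. Otherwise, let $S_b=\{v_{\pi a}:a\text{ covers }b\}$. Any $T$ of these sets have a common point, and we let $v_\pi$ be the point given by Lemma 3.

A linear function on $\operatorname{conv}S_b$ attains its minimum on $S_b$. So for every vector $w$ and challenge $b$, some answer $a$ covering $b$ satisfies
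$$\langle w,v_{\pi a}-v_\pi\rangle\le\|w\|/\sqrt T. \tag{3}$$

Let $\tau(x)$ be a most probable label in the profile of the empty sequence. Its probability is at least $1/M$. For the current sequences $\pi_1,\ldots,\pi_J$, we define a potential in the manner of Erdős and Selfridge [12]:
$$\psi_x=\prod_{j=1}^J\Big(1-\tfrac12v_{\pi_j}(x,\tau(x))\Big),\qquad\Psi=\sum_xP(x)\psi_x .$$
Initially $\Psi\le e^{-J/(2M)}$. The player extends the sequences one at a time, always choosing the first covering answer that minimizes $\Psi$.

Extending $\pi_j$ by $a$ changes $\Psi$ by exactly $\langle w,v_{\pi_ja}-v_{\pi_j}\rangle$, where
$$w(x,\tau(x))=-\tfrac12\prod_{j'\ne j}\Big(1-\tfrac12v_{\pi_{j'}}(x,\tau(x))\Big)$$
and all other coordinates of $w$ are zero. The omitted factor is at least $\frac12$, so $|w(x,\tau(x))|\le\psi_x\le1$. It follows that $\|w\|^2\le\Psi$. By (3), the new potential is at most
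$$\Psi+\sqrt{\Psi/T}\le\Big(\sqrt\Psi+\frac1{2\sqrt T}\Big)^2 .$$
After all $JR$ extensions, we have $\sqrt\Psi\le e^{-J/(4M)}+JR/(2\sqrt T)$. An $x$ whose target is missed by every sequence has $\psi_x=1$, which gives the bound.

Finally, each of the $R$ levels of the induction multiplies bit lengths by at most a polynomial in the dimension. The whole tree of profiles, and with it the strategy, can therefore be computed by an elementary algorithm. □

## 4 A Safe, Computable Substitute for K

The natural first attempt is a time bound that depends on the length of the string, as in [1]. We can make it so generous that every string receives at least as much time as $\kappa$ ever spends on it. Let
$$\kappa^t(y)=\lceil-\log m_{2|y|+c_0}(y)\rceil .$$

**Theorem 1** *On nonempty strings, $K-c\le\kappa^t\le\kappa$. Yet there is a derived function $F$ with $F_x(\kappa^t)-F_x(K)\ge n-c\log n$ for every sufficiently long $x$.*

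*Proof.* For nonempty $y$, the value $m_i(y)$ is nondecreasing in $i$ and at most $m(y)$. The first claim follows from the coding theorem and $K^C(y)\le2|y|+c_0$.

Let $F_x(g)=\max_{|y|=|z|=n}[g(y)-g(yz)]$. Since $y$ is the first half of $yz$, we have $F_x(K)\le c'$. Let $y_n$ be the first string of length $n$ with $\kappa^t(y_n)\ge n$. It exists because $m_{2n+c_0}$ has mass 1. The string $y_n0^n$ can be computed from $n$ within $t_{2n+c'}$ steps, while $\kappa^t$ allows it $t_{4n+c_0}$ steps. For large $n$ this gives $\kappa^t(y_n0^n)\le c''\log n$, and so $F_x(\kappa^t)\ge n-c''\log n$. □

Here $\kappa^t$ obtains extra time for free when a string is padded, and the formula detects this. In the clocked class, time has the same price for all strings. This lets us steer $K$ and $\kappa$ towards the same targets.

**Theorem 2** *For every derived function $F$ there is a $c$ with the following property. For all $n$ and all integers $0\le r\le N$ and $1\le\ell\le N$, there is a function $\tau$ on the strings of length $n$ such that*
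$$\begin{aligned}
m_r\big(|x|=n,\ |F_x(K)-\tau(x)|>L(\ell+c\log n)\big)&\le n^c4^{-\ell},\\
m_r\big(|x|=n,\ |F_x(\kappa)-\tau(x)|>L(\ell+r+c\log n)\big)&\le n^c4^{-\ell}.
\end{aligned}$$
*The first bound also holds for $K^A$, for every oracle $A$, with the same $\tau$ and $c$.*

*Proof.* We first define a game that mentions neither $K$ nor $\kappa$. Let $X$ be the set of strings of length $n$ in the support of $m_r$, with weights $P=m_r$. We may assume that $X$ is nonempty. Write $D=D_n$, and set
$$T=4^\ell,\qquad R=N+1,\qquad M=LN+1,\qquad J=4M\ell .$$

Challenges and answers are functions on $D$ whose values are nonnegative multiples of $1/|D|$. A challenge has total mass at most 2, and an answer has total mass at most $2T$. An answer covers a challenge if it is pointwise at least as large. The sum of at most $T$ challenges is an answer covering all of them.

A sequence $\mathbf a=(a_0,\ldots,a_N)$ of answers defines the weights
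$$\rho_{\mathbf a}(y)=2^{-N}+\sum_{i=0}^N2^{-i}a_i(y).$$
Let $h_{\mathbf a}(y)$ be $\lceil\ell-\log\rho_{\mathbf a}(y)\rceil$, clipped to $[0,N]$, and let $\Phi_x(\mathbf a)=F_x(h_{\mathbf a})$. By the Lipschitz condition, each $x$ has at most $M$ labels. Take $\tau$ and the strategy from Lemma 4, and set $\tau=0$ outside $X$.

Now let $g$ be $K$, $K^A$ or $\kappa$, with layers $\mu_i$. Write $\hat g=\min(g,N)$. Let $r_g=r$ if $g=\kappa$, and $r_g=0$ otherwise. In round $i$, the challenge is the restriction of $\mu_i$ to $D$, rounded up to multiples of $1/|D|$. Its mass is at most 2.

Let $\mathbf a$ be the $j$-th sequence produced by the strategy. We claim that $h_{\mathbf a}$ is close to $\hat g$ on all of $D$.

For one direction, note that $a_i\ge\mu_i$ on $D$, and that the layers beyond $N$ contribute at most $2^{-N}$ to (2). Hence $\rho_{\mathbf a}\ge2^{-g}$. Since also $\rho_{\mathbf a}\ge2^{-N}$, we get
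$$\rho_{\mathbf a}\ge2^{-\hat g}. \tag{4}$$

For the other direction, $a_i/(2T)$ is a finite semimeasure. One fixed elementary algorithm computes it from $n,\ell,j$ and the tables $m_r,\mu_0,\ldots,\mu_i$. No later layer is needed. The triple $(n,\ell,j)$ can be encoded by an integer $z\ge N$ that is polynomial in $n$. Lemma 2 then gives
$$2^{-i}a_i(y)\le2T\,2^{r_g}n^{c'}2^{-g(y)}.$$
Summing over the $N+1$ rounds and adding $2^{-N}$, we get
$$\rho_{\mathbf a}\le4^\ell\,2^{r_g}n^{c''}2^{-\hat g}. \tag{5}$$

By (4) and (5),
$$\hat g-\ell-r_g-c''\log n\ \le\ \lceil\ell-\log\rho_{\mathbf a}\rceil\ \le\ \hat g+\ell .$$
Clipping to $[0,N]$ cannot increase the distance to $\hat g$. So for every $x$ and each of the $J$ sequences,
$$|\Phi_x(\mathbf a)-F_x(g)|\le L(\ell+r_g+c''\log n).$$

By Lemma 4, one of these sequences has $\Phi_x(\mathbf a)=\tau(x)$, except on a set of weight at most
$$\big(e^{-\ell}+JR\,2^{-\ell-1}\big)^2\le(1+JR)^2\,4^{-\ell}.$$
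Since $JR$ is polynomial in $n$, the theorem follows. □

Eliminating the targets gives the main result.

**Theorem 3** *For every derived function $F$ and every admissible adversary $p$, there is a $c$ such that for all $k\ge0$,*
$$p\Big(|F_x(\kappa)-F_x(K)|\ge L(k+c\log n)\Big)\le2^{-k}.$$
*In particular, $F_x(\kappa)$ is a computable, log-safe approximation of $F_x(K)$.*

*Proof.* Write $E(x)=|F_x(\kappa)-F_x(K)|$, and let $c_1$ be the constant of Theorem 2. Fix $n$ and an integer $q$ with $1\le q\le N$.

For each $r<q$, apply Theorem 2 with $\ell=\lceil(q-r)/2\rceil$. Then $q\le2\ell+r\le q+1$, so
$$m_r\big(|x|=n,\ E(x)>L(q+1+2c_1\log n)\big)\le2n^{c_1}2^{r-q}.$$
Sum these bounds with weights $2^{-r-1}$. The remaining models, with $r\ge q$, have total weight $2^{-q}$. The event therefore has $m^C$-probability at most $(qn^{c_1}+1)2^{-q}$. By admissibility,
$$p\big(|x|=n,\ E(x)>L(q+1+2c_1\log n)\big)\le n^{c_2}2^{-q}$$
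for some $c_2$. This also holds for $q>N$, since $E(x)\le LN$.

Take $q=\lceil k+(c_2+2)\log n\rceil$ and $c=2c_1+c_2+5$. Length $n$ then contributes at most $2^{-k}n^{-2}$ to the probability in the theorem, and $\sum_{n\ge2}n^{-2}<1$. □

Two features of this result cannot be improved.

**Lemma 5** *(a) The bound $2^{-k}$ in Theorem 3 cannot be replaced by $cb^{-k}$ with $b>2$. (b) The theorem fails if $\kappa$ is replaced by any elementary integer-valued function $g$ with $\sum_y2^{-g(y)}\le1$.*

*Proof.* We use the adversary $p(x)=2^{-n}/(n(n-1))$, which is admissible by Lemma 1.

(a) Let $F_x(g)=g(x)$, so that $L=1$. By (1), at most $2^{n-2}$ strings have $\kappa\le n-2$. Consider the first $2^{\lfloor n/2\rfloor}$ strings of length $n$ with $\kappa\ge n-1$. They have $K\le n/2+c'\log n$. So an error of at least $n/2-c''\log n$ occurs at length $n$ with probability at least $2^{-n/2-1}n^{-2}$.

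(b) Let $y_n$ be the first string of length $n$ with $g(y_n)\ge n$. Then $F_x(h)=h(y_n)$ is a derived function, and $F_x(g)-F_x(K)\ge n-c'\log n$ for all $x$. □

## 5 Individual Strings, Laws and Oracles

We can also say which strings may be exceptional. Let $H$ be the halting problem.

**Theorem 4** *For every derived function $F$ there is a $c$ such that, for all $x$,*
$$|F_x(\kappa)-F_x(K)|\le L\big(\kappa(x)-K^H(x)+c\log n\big).$$

*Proof.* Let $\Delta(x)=\lfloor E(x)/L\rfloor\in\{0,\ldots,N\}$. Theorem 3, with $p=m^C$, gives
$$m^C\big(|x|=n,\ \Delta(x)=q\big)\le n^{c'}2^{-q}.$$
By (1), it follows that $\sum_{|x|=n}2^{\Delta(x)-\kappa(x)}\le(N+1)n^{c'}$. For a large enough integer $c''$, the function $x\mapsto n^{-c''}2^{\Delta(x)-\kappa(x)}$ is therefore a semimeasure. It is computable from $H$. The coding theorem relative to $H$ gives $K^H(x)\le\kappa(x)-\Delta(x)+c'''\log n$. Since $E(x)<L(\Delta(x)+1)$, the theorem follows. □

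The right-hand side involves the complexity of $x$ alone. The errors of $\kappa$ on all the other strings that $F$ consults have dropped out.

In particular, statements that mention no data transfer without any probabilistic assumption. A *law* consists of a sequence of quantifiers over strings of length at most a polynomial in $n$, followed by an and/or combination of inequalities $\Lambda\le c\log n$. Each $\Lambda$ is an integer linear combination of the basic terms of Example 1. A function $g$ *obeys* the law if, for some $c$, the statement is true for all $n\geq2$.

**Corollary 1** *$K$ and $\kappa$ obey exactly the same laws.*

*Proof.* Replace $\forall$ and "and" by $\max$, replace $\exists$ and "or" by $\min$, and replace each inequality by its left-hand side. This gives a derived function $F$, and the law states that $F_{1^n}(g)\le c\log n$. Since $\kappa(1^n)\le c'\log n$, Theorem 4 gives $|F_{1^n}(\kappa)-F_{1^n}(K)|\le c''\log n$. □

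So a single computable function satisfies every linear inequality valid for $K$ at this precision, as well as Muchnik's theorem on conditional codes [13]. It also satisfies every other true law, whatever its quantifier depth and whether or not it has been discovered.

Next, we obtain a form of the stability studied in [4], for arbitrary quantifier alternation and typical data.

**Corollary 2** *For every derived function $F$ and admissible $p$, there is a $c$ such that for every oracle $A$ and all $k\ge0$,*
$$p\Big(|F_x(K^A)-F_x(K)|\ge L(k+c\log n)\Big)\le2^{-k}.$$

*Proof.* The bound for $K^A$ in Theorem 2 is at least as strong as the one for $\kappa$. The proof of Theorem 3 therefore applies with $K^A$ in place of $\kappa$. □

Finally, we return to the normalized information distance,
$$\mathrm{NID}(y,z)=\frac{\max[K(y\mid z),K(z\mid y)]}{\max[K(y),K(z)]}.$$
We approximate it by the compression distance of [14]. No independence between $y$ and $z$ is needed.

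**Corollary 3** *Let $x=(y,z)$ be drawn from an admissible $p$. Outside a set of probability $2^{1-k}$,*
$$\left|\frac{\kappa(y,z)-\min[\kappa(y),\kappa(z)]}{\max[\kappa(y),\kappa(z)]}-\mathrm{NID}(y,z)\right|\le\frac{c\,(k+\log n)}{\max[\kappa(y),\kappa(z)]}.$$

*Proof.* Write the NID as $a/b$ and its approximation as $a'/b'$. Apply Theorem 3 to the numerator and the denominator, using the chain rule for $K$. Outside the exceptional sets, $|a'-a|$ and $|b'-b|$ are at most $c'(k+\log n)$. The difference of the ratios is at most $(|a'-a|+\frac ab|b'-b|)/b'$, and $a/b$ is bounded by a constant. □

The negative result [1, Th. 5] does not apply here. It concerns programs that receive the condition as an input, whereas our conditional lengths are differences of unconditional ones.

## 6 Discussion

We have shown that a single computable code can replace $K$ in every derived function. On data from an admissible source, the exponent of the error tail depends only on the Lipschitz constant of the formula, and not on how many optimizations it nests.

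Theorem 1 shows that being a good substitute is different from being an accurate approximation. The property we used is that $\kappa$, like $K$, can describe its own first $i$ layers in about $i$ bits. For $K$ those bits are digits of $\Omega$, and for $\kappa$ they buy time. The idea that Lipschitz functions of such layered objects should concentrate was suggested by Kalton's work on interlacing graphs [15], although we use none of its results.

The result does not justify the use of any practical compressor. By Lemma 5, no elementary code can serve all derived functions. It would be useful to know how cheap a substitute can be for one fixed formula, such as common information. We also leave open how far the logarithmic margin can be reduced.

## A Appendix

### Helly's Theorem without Dimension (Lemma 3)

*Proof.* Let $Q_0$ be the union of the sets $S_b$. Given a nonempty set $Q_j$, let $v_j$ be the point of $\operatorname{conv}Q_j$ nearest to the origin. If $v_j$ is within $T^{-1/2}$ of every $\operatorname{conv}S_b$, we return it. Otherwise we choose a $b$ for which this fails, and set $Q_{j+1}=Q_j\cap S_b$. By assumption, this set is nonempty whenever $j+1\le T$.

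Since $v_{j+1}\in\operatorname{conv}Q_j$, the minimality of $v_j$ gives $\langle v_j,v_{j+1}-v_j\rangle\ge0$. Since $v_{j+1}\in\operatorname{conv}S_b$, we have $\|v_{j+1}-v_j\|^2>1/T$. Together these give
$$\|v_{j+1}\|^2>\|v_j\|^2+1/T .$$
If none of $v_0,\ldots,v_{T-1}$ were returned, we would have $\|v_T\|>1$, which is impossible.

It remains to make the procedure effective. The point of a finite convex hull nearest to a given point is the orthogonal projection of that point onto the affine hull of at most $\delta+1$ affinely independent vertices. We try all such subsets, solve the corresponding linear systems, and keep the nearest projection whose barycentric coordinates are nonnegative. This computes each $v_j$ and each squared distance exactly, in elementary time. Every $v_j$ is obtained directly from at most $\delta+1$ of the input points, so Cramer's rule bounds the length of its coordinates by $\beta\operatorname{poly}(\delta)$ bits. □
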